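# Near-Optimal Invariant Causal Discovery for Sparse Smooth Models with Random Noise Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariant causal discovery learns a causal graph from environments that share their structural equations and differ in their noise. We study how many samples this takes. Our models have $d$ variables and additive noise, with a Gaussian component whose variance is drawn at random for each node in each of $K\ge2$ environments. We assume bounded in-degree $s$, Lipschitz mechanisms of smoothness at least $s/2$, a minimum edge strength, and uniform tail and density bounds. We give an algorithm, polynomial-time for fixed $s$, that recovers the graph with probability $1-\delta$ from $O\big((d/\delta)^{2/(K-1)}\log(dK/\delta)\big)$ samples per environment. Every method needs $\Omega\big((d/\delta)^{2/(K-1)}\big)$ samples in total, even for linear Gaussian models of in-degree one. We assume neither faithfulness nor a gap between invariant and non-invariant regressions. At the population level, we also show that two such environments almost surely make invariant least squares exact, for arbitrary measurable mechanisms and variables of finite variance.

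## 1 Introduction

Causal discovery seeks the directed acyclic graph (DAG) that generated a data set. Continuous methods such as NOTEARS [2] fit each variable to its parents by least squares. A wrong graph can fit better than the true one, since an effect is often a good predictor of its cause.

Wang et al. [1] address this with Differentiable Invariant Causal Discovery (DICD). Following the invariance principle [3], [4], DICD admits only equations that are optimal in every environment. Its guarantee covers linear Gaussian models with unlimited data. It also requires, for each non-source node, two environments that differ at that node alone, and hence more environments than there are such nodes. The authors argue informally that the last condition should rarely matter, and their main nonlinear experiments use only two environments. This leaves open whether a few environments suffice for nonlinear models, and at what statistical cost.

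An example shows where the cost arises. Let $X_2=bX_1+z_2$, with noise variances $t_1$ and $t_2$. The backward regression slope $bt_1/(b^2t_1+t_2)$ depends on the variances only through $t_2/t_1$. Across $K$ random environments it is constant to within $\varepsilon$ with probability about $\varepsilon^{K-1}$. Among $d/2$ such pairs, some wrong edge is therefore invariant to within $d^{-1/(K-1)}$, and exposing it takes about $d^{2/(K-1)}$ samples.

General models could be far worse. There are about $d^{s+1}$ candidate parent sets, nonlinear regressions might react very weakly to a variance change, and nonparametric estimation is slow. Conditions that hold generically can also have very small margins, as is known for faithfulness [5]. We show that, for sparse smooth models, none of these difficulties changes the exponent.

**Table 1.** Minimax total sample size under Assumptions (i)–(iv), with smoothness at least $s/2$ and fixed confidence, up to logarithmic factors.

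| Environments $K$ | 2 | 3 | 4 | 5 | $\asymp\log d$ |
|---|---|---|---|---|---|
| Samples | $d^2$ | $d$ | $d^{2/3}$ | $d^{1/2}$ | polylog $d$ |

We make three contributions.

- We prove that a fixed predictor which depends appreciably on a descendant of its target is $\varepsilon$-stationary in a random environment with probability $O(\varepsilon)$. Under our assumptions, the constant does not depend on $d$.
- We give an algorithm that needs only $(s+1)d$ invariance tests and attains the rates in Table 1, together with a lower bound that has the same exponent.
- We show that the population DICD program is almost surely exact with two random environments, without linearity, smoothness or sparsity.

## 2 Preliminary

**Task Formulation.** Let $G$ be a DAG on $\{1,\dots,d\}$, $d\ge2$, with parent sets $Pa(j)$. In environment $e\in\{0,\dots,K-1\}$,
$$X_j=F_j(X_{Pa(j)})+z_j^e,\qquad z_j^e=\zeta_j^e+\sqrt{t_j^e}\,\xi_j. \tag{1}$$
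The $\xi_j$ are standard normal, the $\zeta_j^e$ are centered, and all are independent. The laws of the $\zeta_j^e$ are unknown and may change with $e$. Taking $\zeta=0$ gives the Gaussian noise of [1].

The graph, the mechanisms and the laws of the $\zeta_j^e$ are fixed first. The variances $t_j^e$ are then drawn once. The learner receives $n$ independent samples from each environment, with their labels, and does not see the variances. Probabilities of success refer to both the variances and the samples. We write $\mathbb E_e$ for expectation within environment $e$.

**Definition 2.1.** Fix $r,\Lambda,\beta>0$ and put $Q_S=[-r,r]^S$. The class $\mathcal L_S$ consists of the $\Lambda$-Lipschitz functions $g:\mathbb R^S\to\mathbb R$ with $|g(0)|\le\Lambda$ in which every variable is *active*. Variable $k$ is active if $|g(x)-g(x')|\ge\beta$ for some $x,x'\in Q_S$ that differ only in coordinate $k$.

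**Assumptions.**

(i) The $t_j^e$ are independent and lie in $[t_-,t_+]$, where $t_->0$. For $e\ge1$ and every non-source node $j$, the law of $t_j^e$ has a density bounded by $D$.

(ii) For every $j$, $|Pa(j)|\le s$ and $F_j\in\mathcal L_{Pa(j)}$, where $s\ge1$.

(iii) The mechanisms have smoothness $\alpha\ge1$. That is, on every subcube of $Q_{Pa(j)}$ of side $h$, $F_j$ is within $\Lambda h^\alpha$ of a polynomial of degree at most $\ell=\lceil\alpha\rceil-1$.

(iv) For all values of the variances, $\mathbb E_e\exp(X_j^2/M^2)\le2$ for all $j,e$, and the density of $X_{Pa(j)}$ in environment 0 is at least $\rho>0$ on $Q_{Pa(j)}$.

Assumption (i) follows smoothed analysis [6]: the variances may be adversarial up to small independent perturbations. Assumption (ii) asks only that each parent matter in its own equation, so effects along different paths may cancel. Assumption (iii) holds for Hölder functions of order $\alpha$. Assumption (iv) holds, for example, for bounded mechanisms with uniformly sub-Gaussian noise, and for centered linear Gaussian models with bounded marginal variances.

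We call $s,\alpha,r,\Lambda,\beta,M,\rho,t_-,t_+,D$ the *class constants*. The letters $c,C$ denote positive numbers that depend only on them and may change between lines.

**The DICD Program.** With unrestricted regression functions, the population program of [1] is
$$\min_{(S_i,g_i)_i}\ \sum_{e,i}\mathbb E_e\big(X_i-g_i(X_{S_i})\big)^2\quad\text{s.t.}\quad g_i(X_{S_i})=\mathbb E_e[X_i\mid X_{S_i}]\ \text{ for all } e,i. \tag{2}$$
Here $i\notin S_i$, and the sets $S_i$ are required to form a DAG.

## 3 Methodology

Each invariance test gives a wrong equation one chance to pass by accident. Our method, Sequential Invariant Causal Discovery (SICD), therefore searches in environment 0 and uses the other environments only to check a few proposals.

From environment 0 we form a *screening sample* of $\lfloor n/4\rfloor$ independent pairs $(X,X')$. The remaining observations form the *refitting sample*. The tuning parameters $\eta,\eta_0,\gamma_0,\varepsilon,h$ are specified in the Appendix.

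### 3.1 Proposing Parents

By the Arzelà–Ascoli theorem, $\mathcal L_S$ is compact in the norm $\sup_x|g(x)|/(1+|x|^2)$. Let $\mathcal N_S\subset\mathcal L_S$ be a finite $\eta$-net in this norm. Its size does not depend on $d$.

Given a set $A$ of remaining nodes and $i\in A$, the *proposal* for $i$ minimizes the screening average of $(X_i-g(X_S))^2$ over $S\subset A\setminus\{i\}$ with $|S|\le s$ and $g\in\mathcal N_S$.

### 3.2 Testing Invariance

Let $\kappa$ be the feature map of the Gaussian kernel into its Hilbert space $\mathcal H$, so that $\langle\kappa(x),\kappa(y)\rangle=e^{-|x-y|^2/2}$. For a bounded measurable $f$ on $Q_S$, define
$$\theta_e(f)=\mathbb E_e\big[(X_i-f(X_S))\,\mathbf 1\{X_S\in Q_S\}\,\kappa(X_S)\big]. \tag{3}$$
The derivative of the squared loss in the direction $\mathbf 1_{Q_S}\psi$, for $\psi\in\mathcal H$, is $-2\langle\theta_e(f),\psi\rangle$. Thus $\|\theta_e\|^2$ is a kernel version of the DICD gradient penalty. It is also a conditional moment statistic in the sense of [7], [8]. We write $\hat\theta_e$ for the sample version, whose norm takes $O(n^2)$ kernel evaluations.

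A proposal with $S=\emptyset$ is accepted at once. Any other proposal $(i,S,g)$ is tested as follows.

1. Split $Q_S$ into cubes of side $h$. On each cube, regress $X_i$ on polynomials of degree at most $\ell$ in $X_S$, using the refitting sample. Call the result $\tilde g$.
2. Clip $\tilde g(x)$ to $[g(x)-\eta_0,\,g(x)+\eta_0]$, obtaining $\bar g(x)$.
3. Accept if $\|\hat\theta_e(\bar g)\|\le\varepsilon$ for every $e\ge1$.

The refit is deliberately undersmoothed, a standard device for estimating averages of a regression function [9].

### 3.3 Removing Sinks

An accepted node need not be a sink. For example, if $X_1$ is symmetric and $X_2=|X_1|+z_2$, then $\mathbb E[X_1\mid X_2]=0$. We detect sinks by conditional resampling, as in [10].

Given an accepted $(i,S,g)$, let $\tilde X$ be $X$ with coordinate $i$ replaced by $g(X_S)+X_i'-g(X_S')$. Node $i$ *passes the sink check in $A$* if the screening average of
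$$\big(X_k-f(\tilde X_T)\big)^2-\big(X_k-f(X_T)\big)^2 \tag{4}$$
is at most $\gamma_0$ whenever $k\in A$, $i\in T\subset A\setminus\{k\}$, $|T|\le s$ and $f\in\mathcal N_T$.

**Algorithm SICD.** Start with $A=\{1,\dots,d\}$ and all nodes *pending*. Repeat the following until $A$ is empty.

1. For each pending node, make a proposal and test it. If it is accepted, mark the node *solved* and record $S$ as its parent set. Otherwise mark the node *waiting*.
2. Delete from $A$ a solved node that passes the sink check, and mark its waiting parents as pending. If there is no such node, report failure.

Ties are broken by a fixed rule. The output is the graph of recorded parent sets.

## 4 Theoretical Analysis

Throughout, $K\ge2$ and $0<\delta\le1/2$.

**Theorem 4.1 (Upper bound).** *Under Assumptions (i)–(iv), SICD returns $G$ with probability at least $1-\delta$ whenever*
$$n\ \ge\ C\,(d/\delta)^{\max\{2,\,s/\alpha\}/(K-1)}\,\log(dK/\delta).$$
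*It uses at most $C(d^{s+2}n+dKn^2)$ arithmetic operations and function evaluations.*

**Theorem 4.2 (Lower bound).** *Consider centered linear Gaussian models whose edges are disjoint, whose coefficients lie in $[1/4,3/4]$, and whose noise variances are independent and uniform on $[1,2]$. If an estimator returns $G$ with probability at least $1-\delta$ for every such model, then*
$$nK\ \ge\ c\,(d/\delta)^{2/(K-1)}$$
*for an absolute constant $c>0$.*

These models satisfy (i)–(iv) for all $s,\alpha\ge1$, with $r=\Lambda=D=1$, $\beta=1/2$, $M=3$ and $\rho=1/5$. On any class that contains them and has $\alpha\ge s/2$, the two bounds match up to a factor $CK\log(dK/\delta)$. For rougher mechanisms the upper bound is still polynomial. For every $\alpha\ge1$, taking $K=1+\lceil\log(d/\delta)\rceil$ gives $O(\log^2(d/\delta))$ samples in total.

**Theorem 4.3 (Two environments).** *Let $K=2$ and assume (i). Let the $F_j$ be measurable, and suppose that all variables have finite variance for all values of the $t_j^e$. Almost surely, the solutions of (2) are exactly the feasible points with $g_i=F_i$ Lebesgue-almost everywhere for every $i$. This remains true if the DAG constraint is dropped.*

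In particular, (2) identifies $G$ if each mechanism depends essentially on each of its parents.

We outline the proof of Theorem 4.1 in three steps. Full proofs of all statements are in the Appendix.

The first step shows that predictors which use descendants are rarely close to stationary. Let $\varphi_t$ be the $N(0,t)$ density.

**Lemma 4.1.** *Let $(Y,V)$ be a pair of real random variables with $\mathbb E|Y|<\infty$. Put $p_t(x)=\mathbb E\varphi_t(x-V)$ and $a_t(x)=\mathbb E[Y\varphi_t(x-V)]$. Suppose that, for some $t>0$ and some function $g$,*
$$a_t=g\,p_t\qquad\text{and}\qquad\partial_ta_t=g\,\partial_tp_t$$
*on a set $B\subset\mathbb R$ of positive Lebesgue measure. Then $g=\mathbb EY$ on $B$.*

Thus a nonconstant regression of $Y$ on $V+\sqrt t\,\xi$ always moves to first order in $t$. Compactness makes this uniform over the class.

**Lemma 4.2.** *There are $\eta_0>0$ and $C_0\ge1$, depending only on the class constants, with the following property. Let $i\notin S$ and $|S|\le s$, and let $S$ contain a descendant of $i$. Fix $g\in\mathcal L_S$ and a measurable $f$ with $|f-g|\le\eta_0$ on $Q_S$. Then, for all $e\ge1$ and $u>0$,*
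$$\mathbb P\big(\|\theta_e(f)\|\le u\big)\le C_0u.$$

The second step bounds the number of tests. The *ideal run* is SICD with its test replaced by an oracle that accepts exactly when $S=Pa(i)$. For a given model, it depends only on the screening sample.

**Lemma 4.3.** *If $n\ge C\log(d/\delta)$, the following hold with probability at least $1-\delta/4$. The ideal run returns $G$ after at most $(s+1)d$ proposals. For each proposal $(i,S,g)$, either $S$ contains a descendant of $i$, or $S=Pa(i)$ and $|g-F_i|\le\eta_0/2$ on $Q_S$.*

Lemmas 4.2 and 4.3 lead to the threshold
$$\varepsilon=\frac1{2C_0}\Big(\frac{\delta}{4(s+1)d}\Big)^{1/(K-1)}. \tag{5}$$
The third step shows that true parent sets meet it.

**Lemma 4.4.** *Let $S=Pa(i)\neq\emptyset$, and fix $g$ with $|g-F_i|\le\eta_0/2$ on $Q_S$. If $n\ge C\varepsilon^{-\max\{2,s/\alpha\}}\log(dK/\delta)$, then with probability at least $1-\delta/(4(s+1)d)$ we have $\|\theta_e(\bar g)\|\le\varepsilon/2$ for all $e\ge1$.*

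## 5 Related Work

**Discovery from multiple environments.** Invariant causal prediction was introduced in [3] and extended to nonlinear models in [11]. For linear models, [12] and [13] learn structure from changes in the noise. Our use of a last descendant in the regressor set comes from the linear proof in [1].

Montagna [14] identifies invertible nonlinear models with Gaussian noise from a base environment and two auxiliary ones. Montagna and Locatello [15] remove Gaussianity under faithfulness and variability conditions. Both allow non-additive mechanisms, which we do not, and their guarantees are at the population level.

Gu et al. [16] give finite-sample bounds for nonparametric invariant regression of one target. They assume an identification condition, and their bounds depend on how much the spurious regressions vary across environments. Lemma 4.2 derives a margin of this kind from the randomness of the variances.

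**Sample complexity.** From one environment, additive noise models are identifiable under conditions that exclude general linear Gaussian models [17]. Gao et al. [18] give a polynomial-time nonparametric algorithm under equal residual variances or a related ordering condition.

The closest trade-off we know is due to Bi et al. [19]. They study linear unmixing of $d$ Gaussian sources whose variance profiles are separated at scale $d^{-1/(K-1)}$. They obtain sample sizes of order $d^2$, $d\log d$ and $d$ for $K=2$, $K=3$ and fixed $K\ge4$. The same scale drives our lower bound. Our upper bound concerns nonparametric sparse graphs, and it falls below $d$ from four environments onward. To our knowledge, matching exponents were not previously known for nonlinear causal discovery from variance changes.

## 6 Conclusion and Future Work

Under Assumptions (i)–(iv) with $\alpha\ge s/2$, the minimax cost of learning a causal graph from $K$ environments is $d^{2/(K-1)}$ samples, up to logarithmic factors. Nonlinearity and larger fixed in-degree do not change the exponent set by isolated linear edges.

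The results have limits. The constants, including some tuning parameters, come from compactness and are not explicit. SICD searches over small subsets, so we prove nothing about gradient descent on the neural objective of [1], and we report no experiments. The optimal exponent for $\alpha<s/2$ remains open.

## References

[1] Y. Wang, A. Zhang, X. Wang, Y. Yuan, X. He, T.-S. Chua, "Differentiable invariant causal discovery," arXiv:2205.15638, 2022.

[2] X. Zheng, B. Aragam, P. Ravikumar, E. Xing, "DAGs with NO TEARS," *NeurIPS*, 2018.

[3] J. Peters, P. Bühlmann, N. Meinshausen, "Causal inference by using invariant prediction," *JRSS B*, 2016.

[4] M. Arjovsky, L. Bottou, I. Gulrajani, D. Lopez-Paz, "Invariant risk minimization," arXiv:1907.02893, 2019.

[5] C. Uhler, G. Raskutti, P. Bühlmann, B. Yu, "Geometry of the faithfulness assumption in causal inference," *Ann. Statist.*, 2013.

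[6] D. Spielman, S.-H. Teng, "Smoothed analysis of algorithms," *J. ACM*, 2004.

[7] H. Bierens, "Consistent model specification tests," *J. Econometrics*, 1982.

[8] K. Muandet, W. Jitkrittum, J. Kübler, "Kernel conditional moment test via maximum moment restriction," *UAI*, 2020.

[9] W. Newey, J. Robins, "Cross-fitting and fast remainder rates for semiparametric estimation," arXiv:1801.09138, 2018.

[10] E. Candès, Y. Fan, L. Janson, J. Lv, "Panning for gold," *JRSS B*, 2018.

[11] C. Heinze-Deml, J. Peters, N. Meinshausen, "Invariant causal prediction for nonlinear models," *J. Causal Inference*, 2018.

[12] D. Rothenhäusler, C. Heinze, J. Peters, N. Meinshausen, "backShift: Learning causal cyclic graphs from unknown shift interventions," *NIPS*, 2015.

[13] A. Ghassami, S. Salehkaleybar, N. Kiyavash, K. Zhang, "Learning causal structures using regression invariance," *NIPS*, 2017.

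[14] F. Montagna, "On the identifiability of causal graphs with the invariance principle," *ICLR*, 2026.

[15] F. Montagna, F. Locatello, "Causal learning with the invariance principle," arXiv:2605.13589, 2026.

[16] Y. Gu, C. Fang, P. Bühlmann, J. Fan, "Causality pursuit from heterogeneous environments via neural adversarial invariance learning," arXiv:2405.04715, 2024.

[17] J. Peters, J. Mooij, D. Janzing, B. Schölkopf, "Causal discovery with continuous additive noise models," *JMLR*, 2014.

[18] M. Gao, Y. Ding, B. Aragam, "A polynomial-time algorithm for learning nonparametric causal graphs," *NeurIPS*, 2020.

[19] Y. Bi, Y. Guo, J. Cai, X. Li, Z. Li, V. Calhoun, "From quadratic to linear sample complexity in multi-environment independent component analysis," arXiv:2611.06228, 2026.

[20] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

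## Appendix

### A. Notations and Basic Facts

We condition throughout on the variances of environment 0. By (ii) and (iv), the noises $z_j^e$ are uniformly sub-Gaussian.

We use the scalar Bernstein inequality and the following Hilbert space version [20]. If $N$ independent centered vectors $Z_a$ satisfy $\mathbb E\exp(\|Z_a\|/b)\le2$, then
$$\mathbb P\Big(\big\|\textstyle\sum_aZ_a\big\|>Cb\,(\sqrt{Nu}+u)\Big)\le2e^{-u}. \tag{6}$$

Let $\mathcal P_m$ be the set of laws on $\mathbb R^m$ with two properties:

- every coordinate satisfies $\mathbb E\exp(X_l^2/M^2)\le2$;
- for each $l\le m$, the law of the first $l$ coordinates is obtained from some law by adding an independent $N(0,t_-)$ variable to coordinate $l$.

In every environment, the law of $X_S$, listed in topological order, belongs to $\mathcal P_{|S|}$. This is because $\xi_j$ enters no node that precedes $j$.

**Lemma A.1.** *The set $\mathcal P_m$ is weakly compact. Each member has a density that is almost everywhere positive and at most $(2\pi t_-)^{-m/2}$. For each $u>0$ there is $\gamma(u)>0$ such that*
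$$\mathbb E\,\psi(X)^2\ge\gamma(u)$$
*whenever $m\le2s$, $X$ has law in $\mathcal P_m$, and $\psi$ is $2\Lambda$-Lipschitz with $\sup_{[-r,r]^m}|\psi|\ge u$.*

*Proof.* The moment bound gives tightness and survives weak limits. The laws before the addition of $N(0,t_-)$ have bounded second moments, so they are tight as well. Convolution is weakly continuous, so the second property also survives limits.

The conditional density of coordinate $l$ given the earlier ones is a mixture of translates of $\varphi_{t_-}$. Multiplying these densities gives positivity and the upper bound. This step does not use the moment bound.

Finally, $|\psi|\ge u/2$ on a ball of radius $u/(4\Lambda)$ centered in the cube. Every such ball contains one of finitely many fixed open balls. The mass of a fixed open ball is positive and lower semicontinuous on the compact set $\mathcal P_m$, so it has a positive minimum. ∎

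**The last descendant.** Suppose that $S$ contains a descendant of $i$. Let $k$ be the last descendant of $i$ in $S$ in a topological order. Then $k$ is not a source, and no other node of $S\cup\{i\}$ is a descendant of $k$.

Fix $e\ge1$ and all variances of that environment except $t=t_k^e$. Put $Y=X_i$, $W=X_{S\setminus\{k\}}$ and $V=F_k(X_{Pa(k)})+\zeta_k^e$. Then
$$X_k=V+\sqrt t\,\xi_k, \tag{7}$$
where $\xi_k$ is independent of $(Y,W,V)$, and the law of $(Y,W,V)$ does not depend on $t$.

We write points of $\mathbb R^S$ as $(x,w)$. Let $p_t(x|w)$ and $a_t(x|w)$ be the functions of Lemma 4.1 for the conditional law of $(Y,V)$ given $W=w$. The regression of $Y$ on $X_S$ is $a_t/p_t$.

### B. Proofs of the Lemmas

**Proof of Lemma 4.1.** Both $a=a_t$ and $p=p_t$ are real analytic in $x$ and satisfy the heat equation $\partial_t=\frac12\partial_x^2$. On $B$, the hypotheses give
$$(a'p-ap')'=a''p-ap''=0.$$
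By analyticity this holds on all of $\mathbb R$, so $a'p-ap'$ is constant. By dominated convergence, $a,a',p,p'$ tend to zero at infinity, so the constant is zero. Since $p>0$, the ratio $a/p$ is constant. Integrating over $x$ shows that it equals $\mathbb EY$. ∎

**Proof of Lemma 4.2.** In the notation of (7), the vector (3) is the following function of $t$:
$$\theta_f(t)=\mathbb E\Big[\mathbf 1\{W\in Q_{S\setminus\{k\}}\}\int_{-r}^r\big(Y-f(x,W)\big)\,\kappa(x,W)\,\varphi_t(x-V)\,dx\Big].$$
The density $\varphi_t$ and its first two $t$-derivatives are uniformly bounded for $t\in[t_-,t_+]$. Taking $\eta_0\le1$, we obtain
$$\|\theta_f''\|\le C_2,\qquad\|\theta_f-\theta_g\|+\|\theta_f'-\theta_g'\|\le C_2\eta_0, \tag{8}$$
where $C_2$ depends only on the class constants.

We claim that there is $c_1>0$, depending only on the class constants, such that
$$\|\theta_g(t)\|+\|\theta_g'(t)\|\ge4c_1\qquad\text{for all }t\in[t_-,t_+]. \tag{9}$$
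Otherwise there is a sequence of models, of possibly different sizes, with choices of $i,S,g$ and the variances, along which the left side tends to zero. Pass to a subsequence on which $|S|$ is fixed, $t$ converges, $g$ converges in $\mathcal L_S$, and the law of $(Y,W,V)$ converges weakly. The last is possible because second moments are bounded.

By Lemma A.1, the limiting law of $W$ is equivalent to Lebesgue measure. In particular, it gives no mass to the boundary of the cube.

Take the inner products of $\theta_g$ and $\theta_g'$ with a fixed $\kappa(y)$. The resulting functions of $(Y,W,V)$ are bounded by $C(1+|Y|)$ and converge uniformly after division by $1+|Y|$. Their limits are continuous except where $W$ lies on the boundary of the cube. Uniform integrability therefore lets us pass to the limit.

In the limit, consider the two finite signed measures on $Q_S$ given by
$$(a_t-gp_t)\,dx\,P_W(dw)\qquad\text{and}\qquad(\partial_ta_t-g\,\partial_tp_t)\,dx\,P_W(dw).$$
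Both have zero convolution with a Gaussian. Taking Fourier transforms shows that both vanish. By Lemma 4.1, $g(\cdot,w)$ is constant on $[-r,r]$ for almost every $w$ in the cube, and by continuity for every such $w$. This contradicts the activity of $k$ and proves (9).

Choose $\eta_0\le2c_1/C_2$. By (8) and (9), $\|\theta_f\|+\|\theta_f'\|\ge2c_1$.

Let $u\le c_1$ and $J=\{t:\|\theta_f(t)\|\le u\}$. On $J$ we have $\|\theta_f'\|\ge c_1$. If $t,t'\in J$ and $|t-t'|\le c_1/C_2$, Taylor's formula gives
$$2u\ \ge\ c_1|t-t'|-\tfrac12C_2|t-t'|^2\ \ge\ \tfrac12c_1|t-t'|.$$
So $J$ meets each interval of length $c_1/C_2$ in a set of diameter at most $4u/c_1$. Hence $J$ has measure at most $Cu$.

By (i), the conditional probability of $J$ given the other variances is at most $CDu$. Averaging over those variances proves the lemma for $u\le c_1$. Enlarging $C_0$ covers $u>c_1$. ∎

**Proof of Lemma 4.3.** Put $\gamma_0=\gamma(\beta)/2$. The constant $\eta\le1$ is chosen small enough for the requirements below.

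At most $Cd^{2s+2}$ screening averages can occur. Their summands are uniformly sub-exponential. If $n\ge C\log(d/\delta)$, Bernstein's inequality puts all of them within $\eta$ of their means with probability at least $1-\delta/4$. We work on this event. Call $A$ *ancestral* if it contains the parents of its members.

*Proposals.* Let $A$ be ancestral, and let $(i,S,g)$ be a proposal in which $S$ contains no descendant of $i$. Then $z_i^0$ is independent of $X_{S\cup Pa(i)}$, so the risk of $g$ is $\operatorname{Var}(z_i^0)+\mathbb E_0(g-F_i)^2$. Comparing $g$ with the net element nearest to $F_i$ gives
$$\mathbb E_0(g-F_i)^2\le C\eta. \tag{10}$$
For small $\eta$, Lemma A.1 gives $|g-F_i|<\min\{\beta,\eta_0\}/2$ on $Q_{S\cup Pa(i)}$.

If $S\ne Pa(i)$, some variable is active in one of the two functions and absent from the other. The functions would then differ by at least $\beta/2$ somewhere on this cube. Hence $S=Pa(i)$.

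*Sink checks.* Let $A$ be ancestral and let $i\in A$ be solved, so that (10) holds. First construct $\tilde X$ with $F_i$ in place of $g$.

If $i$ has no child in $A$, then $z_i^0$ is independent of $X_{A\setminus\{i\}}$. Thus $\tilde X_A$ and $X_A$ have the same law, and every expression (4) has mean zero.

If $i$ has a child $k\in A$, take $T=Pa(k)$ and $f=F_k$. Since $z_k^0$ is independent of $(X_T,\tilde X_i)$, the mean of (4) is
$$\mathbb E\big(F_k(X_T)-F_k(\tilde X_T)\big)^2.$$
We may regard $\tilde X_i$ as an additional childless node with the same marginal law as $X_i$. So $(X_T,\tilde X_i)$ has law in $\mathcal P_{|T|+1}$. Since $i$ is active in $F_k$, Lemma A.1 bounds this mean below by $\gamma(\beta)$.

Now restore $g$, replace $F_k$ by its nearest net element, and replace means by screening averages. By (10), the Lipschitz bounds and Cauchy–Schwarz, the total change is at most $C\sqrt\eta$. For small $\eta$ this is less than $\gamma_0$. So $i$ passes the check exactly when it has no child in $A$.

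*Progress.* By induction, only sinks are deleted, so $A$ remains ancestral. Suppose a node is a sink at the start, or becomes one when its last child is deleted. Then it is either solved or pending. If it is pending, it has no descendant in $A$, so its next proposal is correct.

Every sink is therefore solved after Step 1, and Step 2 never fails. There are $d$ initial proposals and at most $s$ more per deletion. ∎

**Proof of Lemma 4.4.** Put $m=|S|$ and $h=2r/\lceil C_1\varepsilon^{-1/\alpha}\rceil$, where $C_1$ is a large constant fixed below. There are at most $C(d/\delta)^s$ cells.

Let $u=C\log(dK/\delta)$ be large enough for a union bound over all cells and environments. By enlarging the constant in the condition on $n$, we can make $nh^m/u$ and $n\varepsilon^2/u$ exceed any given constant. We condition on the variances.

On a cell, let $b(x)$ be the vector of monomials of degree at most $\ell$, in coordinates rescaled to the unit cube. Let $x_a$ be the refitting design points, and let $\Gamma$ be the sum of $b(x_a)b(x_a)^\top$ over the points in the cell.

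The density of $X_S$ lies between $\rho$ and $C$ on $Q_S$. Hence $\mathbb E\Gamma\succeq cnh^mI$, and each entry of $\Gamma$ has variance at most $Cnh^m$. By Bernstein's inequality, with the required probability every cell has $\Gamma\succeq cnh^mI$ and contains at most $Cnh^m$ points. We condition on such a design.

The fit is linear in the responses. Its weights are $w_a(x)=b(x)^\top\Gamma^{-1}b(x_a)$ when $x$ and $x_a$ share a cell, and zero otherwise. They satisfy
$$|w_a(x)|\le\frac{C}{nh^m},\qquad\sum_a|w_a(x)|\le C,$$
and they reproduce polynomials of degree at most $\ell$. By (iii),
$$\tilde g(x)-F_i(x)=B(x)+\sum_aw_a(x)z_a,\qquad|B|\le Ch^\alpha.$$
Here the $z_a$ are the sampled noises of node $i$, which are independent of the design. Fix $C_1$ so that $|B|\le\min\{\varepsilon,\eta_0\}/4$.

Apply (6) to $\sum_az_ab(x_a)$ in each cell. The noise term is then uniformly at most $C\sqrt{u/(nh^m)}\le\eta_0/4$. Therefore $|\tilde g-g|\le\eta_0$ on $Q_S$, and $\bar g=\tilde g$.

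Since $z_i^e$ is centered and independent of $X_S$,
$$\|\theta_e(\bar g)\|\le\frac\varepsilon4+\Big\|\sum_az_av_a\Big\|,\qquad v_a=\mathbb E_e\big[w_a(X_S)\kappa(X_S)\big].$$
Each cell has probability at most $Ch^m$ in environment $e$, by Lemma A.1. Thus $\|v_a\|\le C/n$. By (6), the last norm is at most $C\sqrt{u/n}\le\varepsilon/4$ for every $e$. ∎

### C. Proof of Theorem 4.1

By (5), $1/\varepsilon\le C(d/\delta)^{1/(K-1)}$. So the sample size meets the requirements of Lemmas 4.3 and 4.4.

Condition on a screening sample for which Lemma 4.3 holds. The proposals of the ideal run now form a fixed list of length at most $(s+1)d$. Each of the following three statements fails with probability at most $\delta/4$.

1. *Every listed proposal with $S=Pa(i)\neq\emptyset$ has $\max_{e\ge1}\|\theta_e(\bar g)\|\le\varepsilon/2$.* This is Lemma 4.4 and a union bound.

2. *Every listed proposal with $S\ne Pa(i)$ has $\max_{e\ge1}\|\theta_e(\bar g)\|>2\varepsilon$.* Such an $S$ contains a descendant of $i$. The function $\bar g$ depends only on environment 0 and is within $\eta_0$ of $g$. The other environments are independent, so Lemma 4.2 bounds the failure probability for one proposal by
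$$(2C_0\varepsilon)^{K-1}=\frac{\delta}{4(s+1)d}.$$

3. *Every listed proposal with $S\ne\emptyset$ has $\|\hat\theta_e(\bar g)-\theta_e(\bar g)\|\le\varepsilon/2$ for all $e\ge1$.* Condition on environment 0 and the variances, and apply (6). Before centering, the summands have norm at most $|X_i|+C$.

When all three hold, the test agrees with the oracle on the whole list. By induction on the steps, SICD follows the ideal run and returns $G$.

For the running time, there are at most $(s+1)d$ proposals, each costing $Cd^sn$. Each test costs $CKn^2$. There are at most $d^2$ sink checks, each costing $Cd^sn$. ∎

### D. Proof of Theorem 4.2

Form $\lfloor d/2\rfloor$ pairs of nodes. Independently for each pair, orient an edge by a fair coin and draw its coefficient uniformly from $[1/4,3/4]$. We first bound below the Bayes error $p_*$ for the orientation of one pair.

Define
$$\Sigma(u,v,q)=\begin{pmatrix}q/u&q\\ q&q/v\end{pmatrix}.$$
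This is the covariance of the model $1\to2$ with coefficient $u$ and noise variances $(t_1,t_2)=(q/u,\ q/v-uq)$. By symmetry, it is also the covariance of a model $2\to1$ with coefficient $v$.

For fixed $u$, the map $(v,q)\mapsto(t_1,t_2)$ is injective with Jacobian $q/(uv^2)$. At $(u,v,q)=(\frac12,\frac12,\frac45)$, the variances are $(\frac85,\frac65)$ and the Jacobian exceeds 1. Fix a small absolute $a\le1/8$ such that, within distance $2a$ of this point in each coordinate, the variances lie in $[1,2]$ and the Jacobian exceeds 1.

For $\tau\le a$, let $\Omega$ be the set of $\omega=(u,v,q_0,\dots,q_{K-1},w_1,\dots,w_{K-1})$ with
$$|u-\tfrac12|\le a,\qquad|v-\tfrac12|\le a,\qquad|q_e-\tfrac45|\le a,\qquad|w_e|\le\tau.$$
Put $w_0=0$. Each $\omega$ specifies two models:

- a model $1\to2$ with covariances $\Sigma(u,\,v+w_e,\,q_e)$;
- a model $2\to1$ with covariances $\Sigma(u+w_e,\,v,\,q_e)$.

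In each model the causal coefficient is the same in all environments. Given either orientation, the prior on the coefficient and variances has density at least 1 on $\Omega$ in these coordinates.

All these covariance matrices are uniformly well conditioned. The Kullback–Leibler divergence between the two laws of the sample is therefore at most $CnK\tau^2$. Take $\tau=c/\sqrt{nK}$. By Pinsker's inequality the total variation distance is at most $1/2$, so the two error probabilities of any rule sum to at least $1/2$.

Integrating over $\Omega$ and using $K+2\le4(K-1)$ gives
$$p_*\ \ge\ \tfrac14(2a)^{K+2}(2\tau)^{K-1}\ \ge\ \big(c/\sqrt{nK}\big)^{K-1}.$$

The posterior factorizes over the pairs. Thus no estimator orients all of them correctly with probability greater than $(1-p_*)^{\lfloor d/2\rfloor}\le e^{-p_*d/3}$. Success probability $1-\delta$ with $\delta\le1/2$ forces $p_*\le6\delta/d$. Combining the two bounds on $p_*$ proves the theorem. ∎

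### E. Proof of Theorem 4.3

By the density argument in Lemma A.1, all marginal laws are equivalent to Lebesgue measure.

Let $(S,g)$ satisfy the regression constraint in (2) for node $i$. If $g$ agrees almost everywhere with a function that omits some variable, delete that variable. The constraint still holds by the tower property. We may thus assume that $g$ depends essentially on every variable in $S$.

The constraint in environment 0 forces $g=\mathbb E_0[X_i\mid X_S=\cdot\,]$. So there are finitely many candidates $(i,S,g)$, and they do not depend on the variances of environment 1.

Fix a candidate in which $S$ contains a descendant of $i$, and use the notation of (7). Let $J$ be the set of $t$ for which the constraint holds in environment 1, that is,
$$a_t(x|w)=g(x,w)\,p_t(x|w)\qquad\text{for almost every }(x,w).$$

Suppose that $J$ is uncountable. Then it contains a point $t_*$ and a sequence of other points converging to $t_*$. Outside a single null set of $(x,w)$, the identity holds at all these points. Taking difference quotients gives $\partial_ta_t=g\,\partial_tp_t$ at $t_*$. Lemma 4.1 now gives $g(x,w)=\mathbb E[Y\mid W=w]$ almost everywhere. This contradicts the dependence of $g$ on $x$.

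Hence $J$ is countable. By (i) and Fubini's theorem, the candidate is feasible with probability zero.

Almost surely, then, every function that satisfies the regression constraint for node $i$ depends only on non-descendants of $i$. For such a function,
$$\mathbb E_e\big(X_i-g(X_S)\big)^2=\operatorname{Var}(z_i^e)+\mathbb E_e\big(g(X_S)-F_i(X_{Pa(i)})\big)^2.$$
The true mechanisms are feasible, so the minimum is attained exactly when $g_i=F_i$ almost everywhere for all $i$. The argument does not use the DAG constraint. ∎
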